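\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\K}{\mathrm{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Computing the Ranks of All Contiguous Sub-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank profile matrix of Dumas, Pernet and Sultan records the rank of every
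leading sub-matrix. We ask what it costs to obtain the same information for
every contiguous sub-matrix. Up to a constant factor, one schoolbook Gaussian
elimination pays for it: for an $m\times n$ matrix of rank $r\ge1$ over any
field, we compute the rank profile matrices of all $mn$ trailing sub-matrices
deterministically in $O(mnr)$ operations. The algorithm uses Strassen's product,
and loses a logarithmic factor with the classical one. Within the same bound we
obtain all contiguous minors of order at most $r$, even where Dodgson's
condensation divides by zero, and a data structure returning the rank of any
contiguous sub-matrix in time $O(1+\log r)$. We then show that, for square
matrices, the exponent~$3$ is optimal under the randomized Strong Exponential
Time Hypothesis: over prime fields of size about $n^5$, time $O(n^{3-\varepsilon})$
does not even suffice to decide whether some contiguous minor vanishes.
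\end{abstract}

\section{Introduction}

A single Gaussian elimination can answer many questions about ranks. Dumas,
Pernet and Sultan~\cite{DPS15,DPS17} showed that an $m\times n$ matrix $A$ of
rank $r$ determines a unique sub-permutation matrix $\mathcal{R}_A$, its
\emph{rank profile matrix}, such that $\rank A_{1..j,1..l}$ is the number of
ones of $\mathcal{R}_A$ in the first $j$ rows and $l$ columns. A suitable
pivoting strategy finds it in $O(mnr^{\omega-2})$ operations, where $\omega$ is
an exponent for matrix multiplication.

All these sub-matrices are anchored at the top left corner. We remove the
anchor. A \emph{window} of $A$ is a sub-matrix $A_{i..j,k..l}$ made of
consecutive rows and consecutive columns. It is \emph{trailing} if $j=m$ and
$l=n$. A \emph{contiguous minor} is the determinant of a square window.
Our question is the following: \emph{at what cost can the ranks of all windows be
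revealed, and does a normal form for them exist that is as cheap as
$\mathcal{R}_A$?}

\paragraph{Windows, updates and condensation}
We know of no earlier study of this question, but several known methods apply
to it. Take $m=n$. One elimination per trailing window costs $O(n^{\omega+2})$
in total. The update of~\cite{CEM06} follows an exchange of two adjacent rows or
columns in time $O(n)$. It therefore moves the anchor by one step in time
$O(n^2)$, which gives $O(n^4)$. The same bound comes from a folklore technique of
programming contests, the ``prefix linear basis'', which handles the windows
touching one border in time $O(n^3)$. Even if this last step is accelerated to
$O(n^\omega)$, repeating it $n$ times costs $O(n^{\omega+1})$.

Dodgson's condensation~\cite{Dod} finds all contiguous minors in $O(n^3)$
operations, but it divides by smaller contiguous minors. When none of the minors
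vanishes, every window has full rank and there is nothing to reveal. Zeros can be
handled for Toeplitz matrices by the number wall algorithm~\cite{Lun}. For
general matrices, the repair of~\cite{LPT} fails on a $3\times3$ block of
vanishing minors. One can also perturb the entries by an indeterminate (see for
instance~\cite[\S2.1]{AK}), but the arithmetic is then no longer in the base
field.

\medskip
In Section~\ref{sec:array} we gather the rank profile matrices of the trailing
windows, with their pivots, into the \emph{rank profile array}.
Section~\ref{sec:ingredients} describes an elimination step that serves all
column intervals at once. Section~\ref{sec:algo} schedules these steps so as to
compute the array in $O(mnr)$ operations over any field, and
Section~\ref{sec:queries} extracts minors and ranks. In
Section~\ref{sec:lower} we prove that, under the randomized Strong Exponential
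Time Hypothesis (SETH) and over prime fields of size about $n^5$, no normal form
for the ranks of windows can be computed in time $O(n^{3-\varepsilon})$, however
it is encoded. Table~\ref{tab:costs} shows the resulting picture: three sides of
the window can be freed in matrix multiplication time, and the fourth raises the
exponent to~$3$.

\begin{table}[htb]\small\centering
\begin{tabular}{lll}
\toprule
\textbf{Windows} & \textbf{Cost} & \textbf{Source}\\
\midrule
Leading & $O(n^\omega)$ & \cite{DPS15}\\
Touching a border & $O(n^\omega)$ & Theorem~\ref{th:border}\\
Any $q$ of them, $q\le n^3$ & $O(n^\omega q^{1-\omega/3}\log n)$ & Theorem~\ref{th:few}\\
All & $O(n^3)$ & Theorem~\ref{th:main}\\
All, over $\F_p$ with $n^5\le p\le2n^5$ & not $O(n^{3-\varepsilon})$ under SETH
 & Theorem~\ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Cost of revealing the ranks of windows of an $n\times n$ matrix}
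\label{tab:costs}
\end{table}

Throughout, $A$ is an $m\times n$ matrix of rank $r\ge1$ over a field $\K$, with
rows $a_1,\dots,a_m$. Rows and columns of a window keep their indices in $A$.
Field operations, zero tests and operations on indices have unit cost. We fix
$2<\omega<3$ such that $s\times s$ matrices over $\K$ can be multiplied in
$O(s^\omega)$ operations; $\omega=\log_27$ is valid for every
field~\cite{Str}. The \emph{row rank profile} of a matrix is the set of indices
of the rows that are not combinations of earlier rows. It can be computed
deterministically in $O(mnr^{\omega-2})$ operations~\cite{JPS}. For a non-zero
vector $v$, $\first(v)$ and $\last(v)$ are the positions of its first and last
non-zero entries, and $v$ is \emph{monic} if the latter entry is~$1$. We set
$\last(0)=\min\emptyset=\infty$.

\section{The rank profile array}\label{sec:array}

No single sub-permutation matrix can have the same ranks as $A$ on all windows
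in general, since the $1\times1$ windows already give the zero pattern of $A$.
We use an array with three indices instead. For $i\le j$, let
\[
N_{i,j}=\{v\in\K^n : a_hv=0 \text{ for } i\le h<j\},
\]
so that $N_{i,i}=\K^n$.

\begin{definition}\label{def:array}
The \emph{rank profile array} of $A$ is given, for $1\le i\le j\le m$ and
$1\le k\le n$, by
\[
\Lambda(i,j,k)=\min\{\last(v) : v\in N_{i,j},\ a_jv\ne0,\ \first(v)\ge k\}.
\]
The \emph{pivot} $\pi(i,j,k)$ is $a_jv$ for a monic $v$ attaining this minimum,
and is $0$ if $\Lambda(i,j,k)=\infty$.
\end{definition}

The pivot does not depend on the choice of $v$. Indeed, the difference of two
monic minimizers lies in $N_{i,j}$ and is supported in $k..\Lambda(i,j,k)-1$, so
$a_j$ vanishes on it.

\begin{theorem}\label{th:array}
Fix $i$ and $k$, and write $\lambda_h=\Lambda(i,h,k)$. Let $W=A_{i..j,k..l}$.
\begin{enumerate}
\item[(a)] $\rank W=\#\{h\in i..j : \lambda_h\le l\}$.
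\item[(b)] The ones of the rank profile matrix of $A_{i..m,k..n}$ are at the
positions $(h,\lambda_h)$ with $\lambda_h<\infty$.
\item[(c)] If $W$ is square and non-singular, then $(\lambda_i,\dots,\lambda_j)$
is a permutation of $k..l$, and
$\det W=\sgn(\lambda_i,\dots,\lambda_j)\prod_{h=i}^j\pi(i,h,k)$.
\item[(d)] The set $P_i=\{h\ge i:\Lambda(i,h,1)<\infty\}$ is the row rank profile
of $A_{i..m,1..n}$, and $\lambda_h=\infty$ for $h\notin P_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Appending row $h$ to $A_{i..h-1,k..l}$ increases the rank exactly when this row
does not vanish on the kernel. That kernel consists of the vectors of $N_{i,h}$
supported in $k..l$, so the condition is $\lambda_h\le l$. This proves~(a). A
$0/1$ matrix is determined by the numbers of ones in its leading sub-matrices,
hence~(b). Point~(d) follows from~(a) with $(k,l)=(1,n)$ and from
$\Lambda(i,h,k)\ge\Lambda(i,h,1)$.

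In~(c), the $\lambda_h$ with $h\in i..j$ lie in $k..l$ by~(a), and they are
distinct by~(b). Let $U$ be the matrix indexed by $k..l$ whose column
$\lambda_h$ is the restriction of a monic minimizer for $(i,h,k)$. It is unit
upper triangular. Column $\lambda_h$ of $WU$ is zero above row $h$ and has the
entry $\pi(i,h,k)$ in row $h$. Listing the columns of $WU$ in the order
$\lambda_i,\dots,\lambda_j$ thus gives a lower triangular matrix with the pivots
on its diagonal.
\end{proof}

By~(a), two matrices of the same size have the same array if and only if their
windows have the same ranks. By~(d), it suffices to store the lists $P_i$ and
the pairs $(\Lambda,\pi)(i,h,k)$ with $h\in P_i$. There are at most $mnr$ such
pairs, and this is the format in which we compute the array.

\begin{example}\label{ex:one}
Over $\mathbb{Q}$, let
$A=\left[\begin{smallmatrix}0&2&1\\1&0&3\\1&1&1\end{smallmatrix}\right]$.
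Condensation fails on the central zero. For $(i,k)=(1,1)$ we have
$(\lambda_1,\lambda_2,\lambda_3)=(2,1,3)$ with pivots $2,1,-5/2$, so $\det A=5$.
For $(i,k)=(1,2)$ we have $(\lambda_1,\lambda_2,\lambda_3)=(2,3,\infty)$ with
pivots $2,3,0$, so $\det A_{1..2,2..3}=6$.
\end{example}

\begin{remark}\label{rem:size}
If no contiguous minor of order at most $r$ vanishes, the array has
$\sum_{s=0}^{r-1}(m-s)(n-s)\ge mnr/3$ finite entries. Listing them takes time
$\Omega(mnr)$.
\end{remark}

\section{Ingredients of an elimination for all column intervals}
\label{sec:ingredients}

We need bases of the spaces $N_{i,j}$ that suit every interval $k..l$, and a
cheap way to pass from a space to a smaller one.

\paragraph{Frames}
The appropriate bases are known in coding theory as minimal span, or
trellis-oriented, bases~\cite{For,KS}. We index their vectors by first position.

\begin{definition}
A \emph{frame} of a subspace $N\subseteq\K^n$ is an $n\times n$ matrix
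$V=[v_1\cdots v_n]$ whose columns span $N$, such that every non-zero $v_k$ is
monic with $\first(v_k)=k$, and the finite values $e_k=\last(v_k)$ are pairwise
distinct. We call $e_k$ the \emph{label} of $v_k$.
\end{definition}

For instance, $I_n$ is a frame of $\K^n$ with labels $(1,\dots,n)$.

\begin{lemma}\label{lem:frame}
In a frame of $N$, the columns $v_t$ with $t\ge k$ and $e_t\le l$ form a basis
of the space of vectors of $N$ supported in $k..l$.
\end{lemma}

\begin{proof}
The non-zero columns have distinct first positions and distinct last positions.
A non-trivial combination of them is therefore non-zero, starts at the smallest
index $t$ involved, and ends at the largest label $e_t$ involved.
\end{proof}

\paragraph{Sweeps}
Let $a$ be a row vector. A \emph{cell} acts on two labelled vectors, a
\emph{carry} $c$ with label $\beta$ and a column $v$ with label $e$. With
$\gamma=ac$ and $x=av$, it does the following:
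\begin{enumerate}
\item[(i)] if $x=0$, nothing;
\item[(ii)] if $x\ne0$ and $\beta<e$, it sets $v\leftarrow v-(x/\gamma)c$;
\item[(iii)] if $x\ne0$ and $e<\beta$, it sets
$(c,v)\leftarrow(v,\,c-(\gamma/x)v)$ and exchanges the two labels.
\end{enumerate}
The \emph{sweep} of a frame by $a$ starts from $c=0$, $\beta=\infty$, and applies
a cell to the carry and to $v_n,v_{n-1},\dots,v_1$ in turn. This is an
elimination with pairwise pivoting in which the smaller label wins, as in the
prefix linear basis technique.

\begin{lemma}\label{lem:sweep}
The sweep by $a$ is well defined, and turns a labelled frame of $N$ into a
labelled frame of $N\cap\ker a$. If $N=N_{i,j}$ and $a=a_j$, then just after the
cell of $v_k$ we have $(\beta,ac)=(\Lambda(i,j,k),\pi(i,j,k))$.
\end{lemma}

\begin{proof}
We claim that, after the cell of $v_k$, the carry is the column of smallest
label among the \emph{original} columns $v_t$ with $t\ge k$ and $av_t\ne0$, and
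is zero if there is none. Suppose this holds for $k+1$. If $x\ne0$, then $e_k$
is finite and differs from $\beta$, so (ii) or (iii) applies. In case~(ii),
$\beta$ is finite, so $\gamma\ne0$. In all cases the claim follows for $k$.
By Lemma~\ref{lem:frame}, some vector of $N$ supported in $k..l$ lies outside
$\ker a$ if and only if $\beta\le l$. This gives the last assertion, as a
non-zero carry is monic.

Now consider the column left by the cell of $v_k$. It lies in $N\cap\ker a$. If
$x\ne0$ and the incoming carry is zero, this column is zero and has label
$\infty$. If $x\ne0$ and the incoming carry is non-zero, then that carry starts
after position $k$. The new column then starts at $k$, ends at
$\max(\beta,e_k)$, which is its label, and is monic. Labels are only exchanged,
so the finite ones stay distinct. If $a$ vanishes on $N$, nothing has changed.
Otherwise exactly one non-zero column has become zero, and the remaining
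$\dim N-1$ independent columns span $N\cap\ker a$.
\end{proof}

\begin{example}
In Example~\ref{ex:one}, sweeping $I_3$ by $a_1$ gives the columns $(1,0,0)^T$,
$(0,-\frac12,1)^T$, $0$, with labels $1,3,\infty$. During the next sweep, by
$a_2$, the pair $(\beta,a_2c)$ takes the values $(\infty,0)$, $(3,3)$, $(1,1)$ for
$k=3,2,1$.
\end{example}

\paragraph{Views}
Sweeping an explicit frame costs $O(n^2)$, which is too much for our purpose.
However, a cell is determined by two labels and two scalars, and it acts by a
right multiplication. We can therefore discard the frame and keep only its
products with the rows that will be needed later.

\begin{definition}
Let $B$ be a matrix with $n$ columns. A \emph{view of $N$ from $B$} is a pair
$(e,BV)$, where $V$ is some frame of $N$ and $e$ is its list of labels.
\end{definition}

If $B$ has $s$ rows, a sweep by one of them can be run on the view in $O(ns)$
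operations. Several sweeps can be grouped into matrix products, by the tiling
that Sch\"onhage~\cite{Sch} used for plane rotations and Tiskin~\cite{Tis} for
pairwise elimination.

\begin{lemma}\label{lem:block}
Let $B$ have $s\le4n$ rows, and let $b_1,\dots,b_q$, with $q\le s$, be some of
them. Given a view of $N$ from $B$, the successive sweeps by $b_1,\dots,b_q$ can
be performed in $O(ns^{\omega-1})$ operations. This produces a view of
$N\cap\ker b_1\cap\dots\cap\ker b_q$ from $B$, as well as the pair
$(\beta,b_hc)$ after every cell of every sweep $h$.
\end{lemma}

\begin{proof}
Add sweeps by zero rows, appended to $B$, until $q$ is the least power of two
with $q\ge s$. Append fewer than $q$ zero columns of label $\infty$ to $V$, so
that $q$ divides the number of columns. All the added cells fall under case~(i).

Give sweep $h$ its own carry $c_h$, and let $Y=B\,[c_1\cdots c_q\ V]$. The cell
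$(h,k)$, which is the cell of $v_k$ in sweep $h$, reads the labels of $c_h$ and
$v_k$ and the two corresponding entries of $Y$ in the row of $b_h$. It multiplies
these two columns of $Y$ by a $2\times2$ matrix, and may exchange their labels.
Two cells with different $h$ and different $k$ use disjoint data. The outcome is
thus the same for every order in which $(h,k)$ comes after $(h-1,k)$ and
$(h,k+1)$.

A \emph{tile} of order $t$, a power of two, is formed by the cells of $t$
consecutive sweeps on $t$ consecutive columns. It involves $2t$ columns of $Y$,
and multiplies them by a $2t\times2t$ matrix $G$. We compute $G$, the new labels
and the $t^2$ pairs from the $2t$ incoming labels and the incoming $t\times2t$
block of $Y$ in the rows of these sweeps. For $t=1$ this is one cell. For $t>1$,
treat the four quadrants recursively, earlier sweeps first and, for the same
sweeps, higher columns first. After each call, apply the returned matrix to a
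local copy of the block and to the accumulated product. The cost satisfies
$T(t)=4T(t/2)+O(t^\omega)$, so $T(t)=O(t^\omega)$ because $\omega>2$.

Finally, process the tiles of order $q$ from the highest columns to the lowest,
and apply each matrix $G$ to all the rows of $Y$, of which there are at most
$2q$. There are $\lceil n/q\rceil$ tiles, each costing $O(q^\omega)$, and
$q<2s\le8n$.
\end{proof}

\section{Algorithms for the rank profile array}\label{sec:algo}

\subsection{Windows touching a border}

By Theorem~\ref{th:array}, the slice $i=1$ of the array gives the ranks of all
windows touching the top border. Reversals and transposition give the other
three borders.

\begin{theorem}\label{th:border}
The slice $(\Lambda,\pi)(1,\cdot,\cdot)$, and hence the rank profile matrices of
$A_{1..m,k..n}$ for all $k$, can be computed deterministically in
$O(mnr^{\omega-2})$ operations.
\end{theorem}

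\begin{proof}
Compute the row rank profile $P_1$, and let $B$ consist of these $r$ rows in
increasing order. For $h\in P_1$, the space $N_{1,h}$ is the kernel of the rows
of $B$ that precede $a_h$. Apply Lemma~\ref{lem:block} to the view
$((1,\dots,n),B)$ of $\K^n$ and to all the rows of $B$, at cost
$O(nr^{\omega-1})$. By Lemma~\ref{lem:sweep}, the pairs returned form the slice.
\end{proof}

\subsection{All windows}

We now need, for each pair $i\le j$, a view of $N_{i,j}$ from the single row
$a_j$. The point is that Lemma~\ref{lem:sweep} does not depend on where the row
$a$ lies in $A$, nor on which frame is used. An interval of rows may thus grow
upwards and downwards in any order. All pairs $(i,j)$ in a product $I\times J$
can share the sweeps by the rows lying between $I$ and $J$, and they only need a
view from the rows of $I\cup J$. Algorithm~\ref{alg:cross} applies this idea
recursively. A similar recursion on pairs of index sets appears in Harvey's
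matching algorithm~\cite{Har}.

\begin{algorithm}[htb]
\caption{$\textsc{Cross}(I,J,e,X)$}\label{alg:cross}
\begin{algorithmic}[1]
\Require intervals $I,J$ of the same length $s$, a power of two, with
$\max I<\min J$; a view $(e,X)$ of $N_{\max I+1,\min J}$ from $A_{I\cup J,1..n}$
\Ensure $(\Lambda,\pi)(i,j,k)$ for all $i\in I$, $j\in J$ and $k\in1..n$
\If{$I=\{i\}$ and $J=\{j\}$}
  \State Sweep the view by $a_i$, then by $a_j$
  \State Output the $n$ pairs $(\beta,a_jc)$ of the second sweep
\Else
  \For{each half $I'$ of $I$ and each half $J'$ of $J$}
    \State $S\gets\{h\in I\cup J:\max I'<h<\min J'\}$
    \State $(e',X')\gets$ a copy of $(e,X)$, swept by the rows in $S$
      \Comment{Lemma~\ref{lem:block}}
    \State $\textsc{Cross}(I',J',e',X'_{I'\cup J',1..n})$
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cross}
If $m\le2n$, the array and its pivots can be computed in $O(m^2n)$ operations.
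\end{lemma}

\begin{proof}
The rows strictly between $I'$ and $J'$ are those strictly between $I$ and $J$,
together with those in $S$. Hence each recursive call of
Algorithm~\ref{alg:cross} receives a valid input. In the base case, the first
sweep turns a view of $N_{i+1,j}$ into a view of $N_{i,j}$, and the output is
correct by Lemma~\ref{lem:sweep}. For $s\le2n$, the cost satisfies $C(1)=O(n)$
and $C(s)=4C(s/2)+O(ns^{\omega-1})$. Since $\omega<3$,
\begin{equation}\label{eq:cost}
C(s)=O\Big(ns^2\sum_{t=0}^{\log_2s}2^{t(\omega-3)}\Big)=O(ns^2).
\end{equation}

Append zero rows so that the number of rows is a power of two $M<2m$. For each
dyadic interval of $1..M$ of length at least two, with halves $I$ and $J$, call
\textsc{Cross} on the view $((1,\dots,n),A_{I\cup J,1..n})$ of $\K^n$. Every pair
$i<j$ belongs to exactly one of these products $I\times J$. Summing over the
powers of two $s<M$, the cost is $\sum_s(M/2s)\,C(s)=O(M^2n)$. Each pair $i=j$
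takes one more sweep, on the view $((1,\dots,n),a_i)$, in time $O(n)$.
\end{proof}

\begin{theorem}\label{th:main}
Over any field, the rank profile array of an $m\times n$ matrix of rank $r\ge1$
and its pivots can be computed deterministically in $O(mnr)$ operations. In
particular, so can the rank profile matrices of all its trailing windows, given
by the positions of their ones.
\end{theorem}

\begin{proof}
Compute $r$, cut the rows into $\lceil m/r\rceil$ strips of at most $r$
consecutive rows, and treat the strips from the bottom up. Let $E$ be a strip
with last index $g$. The set $P_{g+1}$ is known from the previous strip, with
$P_{m+1}=\emptyset$. Let $A'$ consist of the at most $2r$ rows in
$E\cup P_{g+1}$, in their original order.

Every row $h>g$ missing from $A'$ is a combination of the rows of $P_{g+1}$ that
precede it. Let $i\in E$ and $j\ge i$. If row $j$ is missing from $A'$, it
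vanishes on $N_{i,j}$, so $j\notin P_i$. Otherwise $N_{i,j}$ is the kernel of the
rows of $A'$ with indices in $i..j-1$, so $(\Lambda,\pi)(i,j,\cdot)$ is the same
for $A$ and for $A'$. Lemma~\ref{lem:cross} applied to $A'$ therefore gives all
entries with $i\in E$, and the sets $P_i$, in $O(r^2n)$ operations. The total is
$O(\lceil m/r\rceil r^2n)=O(mnr)$.
\end{proof}

\begin{remark}
Fast multiplication serves only to make the sum in~\eqref{eq:cost} converge. If
the sweeps are run one after the other, without tiles, each term of the sum
equals $1$ and the cost is $O(mnr(1+\log r))$. We do not know whether this
logarithm can be avoided without a sub-cubic matrix product.
\end{remark}

\section{Computing minors and ranks of windows}\label{sec:queries}

\subsection{Contiguous minors}

The first consequence is that the cost of Dodgson's condensation can be attained
on every matrix. Minors of order greater than $r$ are zero and need not be
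listed.

\begin{corollary}\label{cor:minors}
Over any field, all contiguous minors of order at most $r$ can be computed
deterministically in $O(mnr)$ operations.
\end{corollary}

\begin{proof}
Fix $(i,k)$ and use the notation of Theorem~\ref{th:array}. Let the order $s$
run from $1$ to $\min(r,m-i+1,n-k+1)$, maintaining the product of the pivots and
the maximum of $\lambda_i,\dots,\lambda_{i+s-1}$. The window of order $s$ is
non-singular if and only if this maximum is $k+s-1$. Let $s<s'$ be consecutive
non-singular orders, starting from $s=0$. Then
$\lambda_{i+s},\dots,\lambda_{i+s'-1}$ is a permutation of $k+s..k+s'-1$. The
sign in Theorem~\ref{th:array}(c) gets multiplied by the sign of this
permutation, which its cycles give in time $O(s'-s)$. Each of the $mn$ anchors
thus costs $O(r)$.
\end{proof}

\subsection{Rank queries}

We use the following standard fact~\cite{Cha}: $r$ points of the plane can be
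preprocessed in time $O(r(1+\log r))$ so that those in any axis-parallel
rectangle are counted in time $O(1+\log r)$.

\begin{corollary}
After a deterministic preprocessing of $O(mnr)$ operations, the rank of any
window can be returned in time $O(1+\log r)$.
\end{corollary}

\begin{proof}
Transposing if necessary, assume $m\le n$. An $m\times m$ table giving the
position of $h$ in $P_i$ provides access to $\Lambda$ in constant time. Compute
the array and this table both for $A$ and for $A$ with its rows reversed. By
Theorem~\ref{th:array}(a), the second array gives any difference
$\rank A_{i..j,k..l}-\rank A_{i+1..j,k..l}$ in constant time.

Let $b=\lceil\log_2(r+1)\rceil$. For each multiple $i$ of $b$ and each $k$,
preprocess the at most $r$ points $(h,\Lambda(i,h,k))$ with finite coordinates.
This takes $O((m/b)\,n\,rb)$ operations. Given a window $A_{i..j,k..l}$, remove
top rows until the first index is a multiple of $b$ or no row is left. One
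counting query gives the rank of what remains. Adding fewer than $b$ differences
restores the removed rows.
\end{proof}

If far fewer than $n^3$ ranks are wanted, it pays to stop the recursion early.

\begin{theorem}\label{th:few}
Let $A$ be $n\times n$ with $n\ge2$, and let $1\le s\le n$. After a deterministic
preprocessing of $O(n^3s^{\omega-3}\log n)$ operations, the rank of any window
can be computed in $O(s^\omega\log n)$ operations. Hence the ranks of any $q$
windows, $1\le q\le n^3$, can be computed in $O(n^\omega q^{1-\omega/3}\log n)$
operations.
\end{theorem}

\begin{proof}
By padding and rounding, let $n$ and $s$ be powers of two. Cut the rows into
blocks of length $s$. Run the calls of Lemma~\ref{lem:cross} on intervals of
length at least $s$, stopping when the length $s$ is reached. There are at most
$(n/t)^2$ calls of each length $t$, so this costs
$O(\sum_{t\ge s}n^3t^{\omega-3})=O(n^3s^{\omega-3})$, the sum being over powers
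of two. For each pair of blocks $I<J$, we obtain a view $(e,X)$ from
$A_{I\cup J,1..n}$ of the kernel of the rows between $I$ and $J$. For $I=J$ we
take the view $((1,\dots,n),A_{I,1..n})$ of $\K^n$.

Let $W=A_{i..j,k..l}$ with $i\in I$ and $j\in J$. Put $S=(I\cup J)\cap(i..j)$ and
$T=\{t\ge k:e_t\le l\}$. By Lemma~\ref{lem:frame}, the kernels of $W$ and
$X_{S,T}$ are isomorphic, so
\begin{equation}\label{eq:query}
\rank W=(l-k+1)-|T|+\rank X_{S,T}.
\end{equation}

For each dyadic interval $E\subseteq1..n$ of length at least $s$, sort the
columns of $X$ indexed by $E$ by label, and cut the list into groups of $s$. For
each prefix made of whole groups, store a basis of its span. Such a basis has at
most $2s$ vectors, and is obtained from the previous one in $O(s^\omega)$
operations. With merge sorting, this costs $O(ns^{\omega-1}\log n)$ for each of
the $O((n/s)^2)$ pairs of blocks.

The interval $k..n$ splits into fewer than $s$ single indices and $O(\log n)$
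intervals $E$. In each $E$, a binary search expresses $T\cap E$ as a prefix of
whole groups and fewer than $s$ further columns. We obtain $|T|$ and
$O(s\log n)$ vectors spanning the same space as the columns of $X$ indexed by
$T$. Restricting them to $S$, we evaluate~\eqref{eq:query} in
$O(s^\omega\log n)$ operations. For the last assertion, take
$s=\lceil n/q^{1/3}\rceil$.
\end{proof}

\section{Why cubic time is needed under SETH}\label{sec:lower}

Remark~\ref{rem:size} only concerns one output format. Over a field of size
polynomial in $n$, an $n\times n$ matrix has $O(n^2\log n)$ bits, so its array is
highly redundant, and one might hope to compute a compressed normal form in time
$O(n^\omega)$. We show that a single bit of the answer is already hard.

The randomized SETH~\cite{IP} asserts that there is no $\delta>0$ such that, for
every fixed clause width, satisfiability of CNF formulas in $\mu$ variables can be
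decided with bounded error in time $O(2^{(1-\delta)\mu})$. In the problem
\emph{3-OV} we are given three lists $(x_i)$, $(y_j)$, $(z_k)$ of vectors in
$\{0,1\}^d$, each indexed by $0..\nu-1$. We ask for an \emph{orthogonal triple},
that is, one with $\sum_{c=1}^dx_i(c)y_j(c)z_k(c)=0$.

An algorithm for 3-OV in time $\nu^{3-\varepsilon}(d\log\nu)^{O(1)}$ would refute
SETH, by the argument of Williams~\cite{Wil}. Split the variables into three
equal groups, and map each assignment of a group to the indicator vector of the
clauses that it does not satisfy. Then $\nu=2^{\mu/3}$, $d=\mu^{O(1)}$, and the
orthogonal triples are the satisfying assignments.

\subsection{A block Cauchy matrix}

A square window has three degrees of freedom, and we want them to select a
triple. We therefore need a determinant which, up to a non-zero factor, depends
only on data attached to the sides of the window. The next identity turns a
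determinant into a sum of products that can be made to telescope. It is suggested
by the soliton solutions of Hirota's difference equation~\cite{Miw}, of which
condensation is an instance. We write $\one$ for an all-ones column.

\begin{lemma}\label{lem:cauchy}
Let $D$ be a positive integer that is non-zero in $\K$. For each $t\in1..D$, let
$u_{1,t},\dots,u_{s,t},w_{1,t},\dots,w_{s,t}$ be distinct non-zero elements of
$\K$, and let $C_t=\big(u_{i,t}/(u_{i,t}-w_{k,t})\big)_{i,k}$. Then every $C_t$ is
invertible, and
\[
\det\Big(\diag(C_1,\dots,C_D)-\tfrac1D\one\one^T\Big)
=\frac1D\Big(\prod_{t=1}^D\det C_t\Big)\sum_{t=1}^D\prod_{i=1}^s\frac{w_{i,t}}{u_{i,t}}.
\]
\end{lemma}

\begin{proof}
The Cauchy matrix $H_t=\big(1/(u_{i,t}-w_{k,t})\big)_{i,k}$ is invertible. We have
$C_t=\diag(u_{\cdot,t})H_t$ and $C_t-\one\one^T=H_t\diag(w_{\cdot,t})$. The
formula $\det(M-xy^T)=(1-y^TM^{-1}x)\det M$ gives
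$1-\one^TC_t^{-1}\one=\prod_iw_{i,t}/u_{i,t}$. By the same formula, the
determinant in the statement equals $\prod_t\det C_t$ times
\[
1-\frac1D\sum_t\one^TC_t^{-1}\one=\frac1D\sum_t\big(1-\one^TC_t^{-1}\one\big).
\qedhere
\]
\end{proof}

In a matrix cut into $D\times D$ blocks, a window is \emph{aligned} if it is a
union of blocks.

\begin{lemma}\label{lem:aligned}
Given an instance of 3-OV, set $D=40d$, $L=4\nu-1$ and $n=LD$. Let
$p>\max(D,4L)$ be prime. In $O(n^2)$ operations one can build a matrix
$B\in\F_p^{n\times n}$, cut into $D\times D$ blocks, that has a singular square
aligned window if and only if there is an orthogonal triple.
\end{lemma}

\begin{proof}
For a $0/1$ vector $x$, let $\bar x(c)=2x(c)-1$. Let $\sigma_i=1$ if $i<\nu$ and
$\sigma_i=-1$ otherwise. We define vectors $f_i,g_k\in\{\pm1\}^D$ for
$i,k\in0..L$. Their first $8d$ coordinates are indexed by
$t=(c,\alpha_1,\alpha_2,\alpha_3)\in(1..d)\times\{0,1\}^3$, and
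\[
f_i(t)=\begin{cases}\bar x_i(c)^{\alpha_1}&\text{if }i<\nu,\\
\bar y_{i\bmod\nu}(c)^{\alpha_2}&\text{if }i\ge\nu,\end{cases}
\qquad
g_k(t)=\begin{cases}\bar z_k(c)^{\alpha_3}&\text{if }k<\nu,\\
1&\text{if }k\ge\nu.\end{cases}
\]
The pair $(f_i(t),g_k(t))$ equals $(\sigma_i,1)$ on the next $8d$ coordinates,
$(1,\sigma_k)$ on the following $8d$, and $(1,1)$ on the last $16d$. For $i<j$ and
$k<l$, consider the integer
\[
\tau(i,j,k,l)=\sum_{t}f_i(t)f_j(t)g_k(t)g_l(t)
=\tau_0+8d\,(2+\sigma_i\sigma_j+\sigma_k\sigma_l),
\]
where $\tau_0\in[-8d,8d]$ is the contribution of the first $8d$ coordinates. If
$i<\nu\le j$ and $k<\nu\le l$, the last bracket is zero and
\[
\tau=\sum_{c}(1+\bar x_i(c))(1+\bar y_{j\bmod\nu}(c))(1+\bar z_k(c))
=8\sum_cx_i(c)\,y_{j\bmod\nu}(c)\,z_k(c).
\]
In every other case the bracket is at least $2$, and $\tau\ge8d$. Hence
$0\le\tau\le D<p$, and $\tau$ can vanish modulo $p$ only if there is an orthogonal
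triple. Conversely, let $(x_i,y_{j'},z_k)$ be orthogonal. Put $j=2\nu+j'$ and
$l=k+j-i$. Then $\nu<l\le4\nu-2$, $j-i=l-k$ and $\tau(i,j,k,l)=0$.

For $h\in1..L$, define
\[
u_{h,t}=2h\,f_{h-1}(t)f_h(t),\qquad w_{h,t}=(2h-1)\,g_{h-1}(t)g_h(t).
\]
For fixed $t$, these $2L$ integers have the absolute values $1,\dots,2L$, so they
are distinct and non-zero modulo $p$. Let the block $(h,h')$ of $B$ be
\[
\diag\Big(\frac{u_{h,t}}{u_{h,t}-w_{h',t}}\Big)_{t}-\frac1D\one\one^T.
\]
Take the aligned window with block rows $i+1..j$ and block columns $k+1..l$,
where $j-i=l-k\ge1$. Once its rows and columns are sorted by $t$, it has the form
of Lemma~\ref{lem:cauchy}. The signs telescope:
\[
\frac{\prod_{h=k+1}^lw_{h,t}}{\prod_{h=i+1}^ju_{h,t}}
=f_i(t)f_j(t)g_k(t)g_l(t)\,\frac{\prod_{h=k+1}^l(2h-1)}{\prod_{h=i+1}^j2h}.
\]
The last fraction is non-zero and does not depend on $t$. The determinant of the
window is therefore $\tau(i,j,k,l)$ times a non-zero element of $\F_p$.
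\end{proof}

\subsection{From aligned windows to all windows}

The matrix $B$ has many singular windows that are not aligned. A generic change
of basis within each block removes them.

\begin{lemma}\label{lem:generic}
Let $B$ be a square matrix over $\K$, cut into $D\times D$ blocks, whose square
aligned windows are all non-singular. Let $S$ and $T$ be block diagonal, with
$D\times D$ blocks filled with independent indeterminates. Then every window of
$SBT$ has full rank over the field of rational functions in these indeterminates.
\end{lemma}

\begin{proof}
Every aligned window of $B$ has full rank, since it contains a square aligned
window whose order is its smaller dimension.

Let $M_1$ and $M_2$ be matrices over a field $F$, and let $G$ be a matrix of
independent indeterminates over $F$ with $g$ rows. Then
\begin{equation}\label{eq:generic}
\rank\begin{bmatrix}M_1\\GM_2\end{bmatrix}
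=\min\Big(\rank\begin{bmatrix}M_1\\M_2\end{bmatrix},\ \rank M_1+g\Big).
\end{equation}
Indeed, modulo the row space of $M_1$, the rows of $GM_2$ are $g$ generic vectors
in the span of the rows of $M_2$.

Let $W$ be an $a\times b$ window of $SBT$, and let $B_0$ be the smallest aligned
window of $B$ covering its position. Then $W=S_0B_0T_0$, where $S_0$ and $T_0$ are
block diagonal with generic blocks. Except for the first and the last, their
blocks are square and invertible, and can be replaced by identities without
changing the rank. Apply~\eqref{eq:generic} to the first and to the last block
row (once if they coincide), and its transpose to the first and to the last block
column. At each step $F$ is generated by the other indeterminates. Each step
either removes a generic factor, or deletes a block row or column and adds to the
rank the number of rows or columns that $W$ has in it. We obtain
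\[
\rank W=\rank B_1+a'+b',
\]
where $B_1$ is $B_0$ with some extreme block rows and columns deleted, and $a'$
and $b'$ count the rows and the columns of $W$ lying in them. Now $B_1$ is empty
or an aligned window, with at least $a-a'$ rows and $b-b'$ columns. Hence
$\rank W\ge\min(a-a',b-b')+a'+b'\ge\min(a,b)$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume the randomized SETH, and let $\varepsilon>0$. No bounded-error algorithm
decides in time $O(n^{3-\varepsilon})$, given a prime $n^5\le p\le2n^5$ and a
matrix $A\in\F_p^{n\times n}$, whether some contiguous minor of $A$ vanishes.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists, with $\varepsilon\le1$. Given an instance
of 3-OV, take $D$, $L$ and $n\le160\nu d$ as in Lemma~\ref{lem:aligned}. Find a
prime $p\in[n^5,2n^5]$ by random sampling, and build $B$. Draw the blocks of $S$
and $T$ uniformly over $\F_p$, and compute $A=SBT$ in
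$O(L^2D^3)=O(\nu^2d^3)$ field operations.

If there is an orthogonal triple, some square aligned window $B_0$ of $B$ is
singular, and so is the corresponding window $S_0B_0T_0$ of $A$. Otherwise, by
Lemma~\ref{lem:generic}, each of the at most $n^3$ contiguous minors of $SBT$ is a
non-zero polynomial of degree at most $2n$ in the entries of $S$ and $T$. By the
Schwartz--Zippel lemma, the probability that one of them vanishes is at most
$2n^4/p\le2/n$. We thus solve 3-OV with bounded error in time
$\nu^{3-\varepsilon}(d\log\nu)^{O(1)}$, contradicting SETH.
\end{proof}

A \emph{normal form for windows} is a map $\Phi$ from matrices to strings such
that, for two matrices of the same size over the same field, $\Phi(A)=\Phi(A')$ if
and only if their corresponding windows have equal ranks. The array $\Lambda$ is
one.

\begin{corollary}
Under the randomized SETH, for every $\varepsilon>0$, no normal form for windows
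can be computed in time $O(n^{3-\varepsilon})$ on the inputs of
Theorem~\ref{th:lower}.
\end{corollary}

\begin{proof}
As $p>2n$, no minor of the Cauchy matrix $H=(1/(i+k))_{1\le i,k\le n}$ vanishes
in $\F_p$. So $A$ has a vanishing contiguous minor if and only if
$\Phi(A)\ne\Phi(H)$.
\end{proof}

\begin{remark}
Some condition on the field is necessary. Over $\F_2$ the ranks of the $1\times1$
windows determine the matrix, which is then its own normal form.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AK} M.~A. Alekseyev and D.~I. Khomovsky.
Dodgson condensation and vaporisation: recurrences for structured determinants.
arXiv:2611.40011, 2026.

\bibitem{Cha} B.~Chazelle.
A functional approach to data structures and its use in multidimensional
searching. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{CEM06} D.~Cohen-Steiner, H.~Edelsbrunner and D.~Morozov.
Vines and vineyards by updating persistence in linear time.
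In \emph{Proc. SoCG}, 2006.

\bibitem{Dod} C.~L. Dodgson.
Condensation of determinants. \emph{Proc. Roy. Soc. London} 15, 1866.

\bibitem{DPS15} J.-G. Dumas, C.~Pernet and Z.~Sultan.
Computing the rank profile matrix. In \emph{Proc. ISSAC}, 2015.
arXiv:1501.05239.

\bibitem{DPS17} J.-G. Dumas, C.~Pernet and Z.~Sultan.
Fast computation of the rank profile matrix and the generalized Bruhat
decomposition. \emph{J. Symbolic Comput.} 83, 2017. arXiv:1601.01798.

\bibitem{For} G.~D. Forney.
Coset codes II: binary lattices and related codes.
\emph{IEEE Trans. Inform. Theory} 34, 1988.

\bibitem{Har} N.~J.~A. Harvey.
Algebraic algorithms for matching and matroid problems.
\emph{SIAM J. Comput.} 39, 2009.

\bibitem{IP} R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.

\bibitem{JPS} C.-P. Jeannerod, C.~Pernet and A.~Storjohann.
Rank-profile revealing Gaussian elimination and the CUP matrix decomposition.
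\emph{J. Symbolic Comput.} 56, 2013.

\bibitem{KS} F.~R. Kschischang and V.~Sorokine.
On the trellis structure of block codes.
\emph{IEEE Trans. Inform. Theory} 41, 1995.

\bibitem{LPT} D.~Leggett, J.~Perry and E.~Torrence.
Generalizing Dodgson's method: a ``double-crossing'' approach to computing
determinants. arXiv:0906.3840, 2009.

\bibitem{Lun} W.~F. Lunnon.
The number-wall algorithm: an LFSR cookbook. \emph{J. Integer Seq.} 4, 2001.

\bibitem{Miw} T.~Miwa.
On Hirota's difference equations. \emph{Proc. Japan Acad. Ser. A} 58, 1982.

\bibitem{Sch} A.~Sch\"onhage.
Unit\"are Transformationen gro{\ss}er Matrizen. \emph{Numer. Math.} 20, 1973.

\bibitem{Str} V.~Strassen.
Gaussian elimination is not optimal. \emph{Numer. Math.} 13, 1969.

\bibitem{Tis} A.~Tiskin.
Communication-efficient parallel generic pairwise elimination.
\emph{Future Gener. Comput. Syst.} 23, 2007.

\bibitem{Wil} R.~Williams.
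A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theoret. Comput. Sci.} 348, 2005.

\end{thebibliography}
\end{document}
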